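# The Solution Set of a Pseudoconvex Program: A Half-Space Proof

Claude

*Autonomous unpublished manuscript*

Castellani and Giuli characterized the solution set of a locally Lipschitz pseudoconvex program over a convex subset of a Banach space, given one solution. Their proof rests on the theorem of Hadjisavvas and Schaible that the Clarke subdifferential of such a function is pseudomonotone$_*$. We prove the same characterization from the definition of pseudoconvexity and the first order necessary optimality condition alone. The main step applies that condition to a half-space containing the feasible set. No generalized monotonicity is used, and the pseudomonotonicity$_*$ property on which the original proof depends comes out as a consequence.

*Keywords:* Pseudoconvex program, solution set, Clarke subdifferential, pseudomonotone$_*$ map

*Mathematics Subject Classification:* 90C26, 49J52, 47H04

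## 1. Introduction: invariance on the solution set

Throughout, $\mathbb X$ is a real Banach space with dual $\mathbb X^*$ and pairing $\langle\cdot,\cdot\rangle$. The *normal cone* to a set $A\subseteq\mathbb X$ at $x\in A$ is
$$N(x,A)=\{x^*\in\mathbb X^*:\ \langle x^*,z-x\rangle\le0,\ \forall z\in A\}.$$
Given a proper function $f:\mathbb X\to(-\infty,+\infty]$ and a convex set $C\subseteq\mathbb X$, we write $S$ for the set of solutions of
$$\min\{f(x):\ x\in C\}.\tag{1}$$

For convex $f$, descriptions of $S$ by means of one known solution go back to Mangasarian [9]. Burke and Ferris [1] showed that, when $f$ is continuous and convex and $C$ is closed, the set $\partial f(x)\cap-N(x,C)$ is the same at all solutions, and that this property singles out $S$ in $C$. Castellani and Giuli [2, Theorem 3.5] extended the result to locally Lipschitz pseudoconvex functions, replacing $\partial f$ with an enlargement $\widehat{\partial^\circ f}$ of the Clarke subdifferential. Their theorem is Theorem 3.1 below.

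The proof in [2] goes through the pseudomonotone$_*$ maps of [4] and [7]. Besides the first order optimality condition, it needs three results:

- the pseudomonotonicity of $\partial^\circ f$, due to Penot and Quang [11], and of its enlargement;
- the theorem of Hadjisavvas and Schaible [7] that $\partial^\circ f$ is pseudomonotone$_*$;
- the invariance of pseudomonotonicity$_*$ under equivalence of pseudomonotone maps [7].

Our proof needs none of them, nor does it use the convexity of the sublevel sets of $f$. The idea is as follows. A nonzero subgradient certifying that $x$ is optimal defines a half-space $H\supseteq C$ on which $x$ is still optimal. Every other solution $y$ is then optimal on $H$ too. Since the normals to $H$ all lie on one ray, the optimality condition at $y$ returns a multiple of the subgradient we started from.

Parts of this idea are well known. Half-spaces on which $f\ge f(x)$ define the subdifferential of Greenberg and Pierskalla [5]. Penot [10] and Suzuki and Kuroiwa [12] described solution sets of quasiconvex programs through subdifferentials of that kind. For differentiable quasiconvex functions on $\mathbb R^n$, Ivanov [8, Lemmas 2.3–2.5] proved that nonzero gradients at two solutions are proportional. He obtains a sign implication between them from the convexity of sublevel sets, and the linear algebra that ends his argument also ends ours. Our contribution is to use the optimality condition on $H$, which produces the required Clarke subgradient at $y$ in one step. The statements themselves are not new.

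Section 2 defines the enlargement and computes it at stationary points. Section 3 contains the proof and two consequences.

## 2. The enlarged subdifferential

Let $f$ be *locally Lipschitz*, that is, Lipschitz near each point of $\operatorname{dom}f$. Its *Clarke directional derivative* and *Clarke subdifferential* at $x\in\operatorname{dom}f$ are
$$f^\circ(x,v)=\limsup_{x'\to x,\ t\downarrow0}\frac{f(x'+tv)-f(x')}{t},\qquad
\partial^\circ f(x)=\{x^*\in\mathbb X^*:\ \langle x^*,\cdot\rangle\le f^\circ(x,\cdot)\}.$$
We put $\partial^\circ f(x)=\emptyset$ outside $\operatorname{dom}f$ and abbreviate $T=\partial^\circ f$. We assume that $f$ is *pseudoconvex* with respect to $\partial^\circ$, which means:

**(P)** If $x^*\in T(x)$ and $\langle x^*,z-x\rangle\ge0$, then $f(z)\ge f(x)$.

The only result we quote is the standard necessary optimality condition [3, Section 2.4], valid for every locally Lipschitz function:

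**(F)** If $x\in\operatorname{dom}f$ minimizes $f$ over a convex set $D$, then $T(x)\cap-N(x,D)\ne\emptyset$.

Closedness of $D$ is not required. Indeed, $f^\circ(x,\cdot)$ is continuous, sublinear and nonnegative on $D-x$, and (F) follows by separating its strict epigraph from $(D-x)\times\{0\}$.

**Definition 2.1.** For $x\in\mathbb X$ let
$$L_{T,x}=\{y\in\mathbb X:\ \langle y^*,x-y\rangle=0\text{ for some }y^*\in T(y)\}.$$
The *enlargement* $\hat T=\widehat{\partial^\circ f}$ is given by
$$\hat T(x)=\begin{cases}N(x,L_{T,x}),&\text{if }0\in T(x),\\[2pt] \bigcup_{r>0}rT(x),&\text{otherwise.}\end{cases}$$

This is the formula used in [2]. There $\hat T$ is also described as the largest pseudomonotone map equivalent to $T$ in the sense of Hadjisavvas [6]. Remark 3.2 checks that the two descriptions agree.

Let $M$ be the set, possibly empty, of minimizers of $f$ over the whole of $\mathbb X$. By (P) with $x^*=0$ and (F) with $D=\mathbb X$, we have $0\in T(x)$ exactly when $x\in M$. For such an $x$ we also have $L_{T,x}=M$: if $y\in L_{T,x}$ then $f(x)\ge f(y)$ by (P), and if $y\in M$ we may take $y^*=0$. Hence
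$$\hat T(x)=N(x,M)\ \text{ if }x\in M,\qquad 0\notin\hat T(x)=\bigcup_{r>0}rT(x)\ \text{ if }x\notin M.\tag{2}$$

## 3. The solution set of a nonsmooth pseudoconvex program

**Theorem 3.1** ([2]). *In problem* (1), *let $C$ be convex and let $f$ be locally Lipschitz and pseudoconvex with respect to $\partial^\circ$. For $x\in C$ put*
$$K(x)=\widehat{\partial^\circ f}(x)\cap-N(x,C).$$
*Then, for every $\bar x\in S$,*
$$S=\{x\in C:\ K(x)=K(\bar x)\}.$$

**Proof.** We may assume $f(\bar x)<+\infty$, since otherwise $S=C$ and every $K(x)$ is empty.

A point $x\in C$ is a solution if and only if $K(x)\neq\emptyset$. For $x\in M$ both conditions hold, as $0\in K(x)$. For $x\notin M$, rescaling shows that $K(x)\ne\emptyset$ is equivalent to $T(x)\cap-N(x,C)\ne\emptyset$, which is necessary for optimality by (F) and sufficient by (P). In particular, $K(x)=K(\bar x)$ implies $x\in S$.

For the other inclusion it suffices, by symmetry, to take $x,y\in S$ and $x^*\in K(x)$ and show that $x^*\in K(y)$. Since $f(x)=f(y)$, either both points lie in $M$ or neither does.

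*Suppose $x,y\in M$.* By (2), the condition $x^*\in K(x)$ reads
$$\langle x^*,z\rangle\le\langle x^*,x\rangle\le\langle x^*,c\rangle,\qquad\forall z\in M,\ \forall c\in C.$$
Taking $z=c=y$ gives $\langle x^*,y\rangle=\langle x^*,x\rangle$. So the same inequalities hold with $y$ in place of $x$, that is, $x^*\in K(y)$.

*Suppose $x,y\notin M$.* The half-space
$$H=\{z\in\mathbb X:\ \langle x^*,z-x\rangle\ge0\}$$
contains $C$. As $x^*$ is a positive multiple of an element of $T(x)$, (P) gives $f\ge f(x)=f(y)$ on $H$. Thus $y$ minimizes $f$ over $H$, and (F) provides
$$y^*\in T(y)\cap-N(y,H),$$
with $y^*\neq0$ because $y\notin M$. If $\langle x^*,v\rangle\ge0$, then $y+v\in H$ and so $\langle y^*,v\rangle\ge0$. Hence $y^*$ vanishes on $\ker x^*$, and $y^*=kx^*$ with $k>0$. Therefore
$$x^*=k^{-1}y^*\in\hat T(y)\cap-N(y,H)\subseteq K(y).\qquad\square$$

The proof is complete. The next remark shows that the properties of $\hat T$ from which the argument in [2] starts can now be recovered.

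**Remark 3.2.** A multivalued map $R$ is *pseudomonotone* if $x^*\in R(x)$, $y^*\in R(y)$ and $\langle x^*,y-x\rangle\ge0$ imply $\langle y^*,x-y\rangle\le0$. It is *equivalent* to $T$ if it has the same domain and the same zeros, and $\bigcup_{r>0}rR(x)=\bigcup_{r>0}rT(x)$ at all other points. By (2), $\hat T$ is equivalent to $T$.

i) *The map $\hat T$ is pseudomonotone.* Let $x^*\in\hat T(x)$, $y^*\in\hat T(y)$ and $\langle x^*,y-x\rangle\ge0$. Then $f(x)\le f(y)$, trivially if $x\in M$ and by (P) otherwise. If $y\in M$, then $x\in M$ and (2) gives $\langle y^*,x-y\rangle\le0$. If $y\notin M$ and $\langle y^*,x-y\rangle>0$, then $x$ is interior to the half-space $\{z:\langle y^*,z-y\rangle\ge0\}$, on which $f\ge f(y)\ge f(x)$. It follows that $f(x)=f(y)$ and, by (F), that $0\in T(x)$. This forces $y\in M$, a contradiction.

ii) *It contains every pseudomonotone map $R$ equivalent to $T$.* Outside $M$ this is clear. If $x,z\in M$ and $x^*\in R(x)$, then $0\in R(z)$ and pseudomonotonicity give $\langle x^*,z-x\rangle\le0$. So $R(x)\subseteq N(x,M)=\hat T(x)$.

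iii) *If $x^*\in\hat T(x)$, $y^*\in\hat T(y)$ and $\langle x^*,y-x\rangle=0=\langle y^*,x-y\rangle$, then $x^*\in\hat T(y)$ and $y^*\in\hat T(x)$.* Take for $C$ the segment $[x,y]$. Then $x^*\in K(x)$ and $y^*\in K(y)$, so both points are solutions, and $K(x)=K(y)$ by Theorem 3.1.

Properties i) and ii) identify $\hat T$ as the largest pseudomonotone map equivalent to $T$. Together with iii), they say that $\hat T$ is pseudomonotone$_*$ in the sense of [7].

The derivation of (2) and the proof of Theorem 3.1 use nothing about $T$ beyond (P) and (F). They therefore apply to $T(x)=\{\nabla f(x)\}$ when $f$ is Gâteaux differentiable and pseudoconvex, even if $f$ is not locally Lipschitz. In that setting (P) is the definition of pseudoconvexity, and (F) follows by differentiating along segments. This gives the differentiable case treated in [2, Theorem 3.6].

**Corollary 3.3.** *In problem* (1), *let $C$ be convex, let $f:\mathbb X\to\mathbb R$ be Gâteaux differentiable and pseudoconvex, and let $\bar x\in S$. Then*
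$$S=\{x\in C:\ \langle\nabla f(\bar x),x-\bar x\rangle=0\text{ and }\nabla f(x)=k\nabla f(\bar x)\text{ for some }k>0\}.$$

**Proof.** If $\nabla f(\bar x)=0$, both sides equal $C\cap M$. Otherwise $K(\bar x)=\{k\nabla f(\bar x):k>0\}$. For $x\in C$, the set $K(x)$ equals this ray exactly when $\nabla f(x)$ lies on it and $\nabla f(\bar x)\in-N(x,C)$. The last condition says that $x$ minimizes $\langle\nabla f(\bar x),\cdot\rangle$ over $C$. Since $\bar x$ does so, it amounts to $\langle\nabla f(\bar x),x-\bar x\rangle=0$. $\square$
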